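# Noise Before or After the Soft Threshold? A Polynomial Gap in Rényi Differentially Private Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lee proposed two Rényi differentially private ADMM algorithms for $L_1$ regularized classification. One adds Gaussian noise before the soft-thresholding step, and the other adds it afterwards. We ask whether this order limits what can be learned about an individual coefficient, and show that it does. Consider elastic-net logistic regression on $n$ records in the Euclidean unit ball of $\mathbb R^p$, under $(\alpha,\epsilon)$-RDP, and let $\sigma=\sqrt{\alpha/\epsilon}/n$. Noise after the threshold recovers all coefficients to within $O(\sigma\sqrt{\log p})$. For high privacy and large $n$, the best error of any algorithm that perturbs sums with Gaussian noise is $\Theta(\sigma\sqrt{p/\log p})$. The lower bound allows adaptive queries, clipping, mini-batch amplification and arbitrary post-processing. Such algorithms cannot tell whether a given coefficient is zero or by far the largest in the model. When the $L_1$ term is removed, they too achieve $O(\sigma\sqrt{\log p})$.

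## 1 Introduction

Private empirical risk minimization is usually judged by its objective value, and gradient perturbation is nearly optimal by that criterion [4]. An $L_1$ penalty, however, is often used to find out which features matter. This calls for accuracy in each coefficient.

Let $D=(d_1,\dots,d_n)$, where $d_i=(s_i,l_i)$, $\|s_i\|_2\le1$ and $l_i\in\{-1,+1\}$. With $\ell(v)=\log(1+e^{-v})$, we consider

$$
x^*=\arg\min_{x\in\mathbb R^p}F(x),\qquad F(x)=\underbrace{\frac1n\sum_{i=1}^n\ell(l_i\langle s_i,x\rangle)}_{f(x)}+\underbrace{\lambda\|x\|_1+\frac\gamma2\|x\|_2^2}_{h(x)}. \tag{1}
$$

The ridge weight $\gamma\in(0,1]$ makes $x^*$ unique and stable. An estimate $\hat x$ is scored by $\mathbb E\|\hat x-x^*\|_\infty$.

Chen and Lee [1] gave two algorithms for problems of this kind. Their ssADMM perturbs a mini-batch gradient, which then passes through a soft threshold. Their mpADMM thresholds first and perturbs the result. On their simulated data the two classified about equally well, but mpADMM found more of the relevant features. This raises a question: *does noise added before the threshold destroy information that noise added after it would keep?*

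Thresholding a noisy vector creates bias, but bias alone does not settle the question. An algorithm might correct it, take more steps, or query something other than gradients. We show that all such remedies together cannot close the gap. Throughout, $\sigma=\sqrt{\alpha/\epsilon}/n$. For fixed $\gamma$, and under the conditions (4) below for the lower bound, the worst-case errors are as follows.

| | $\lambda=0$ | worst $\lambda\ge0$ |
|---|---|---|
| Noise after the threshold | $O(\sigma\sqrt{\log p})$ | $O(\sigma\sqrt{\log p})$ |
| Best algorithm that adds Gaussian noise to sums | $O(\sigma\sqrt{\log p})$ | $\Theta(\sigma\sqrt{p/\log p})$ |

The paper makes three contributions.

- We prove the lower bound in the table for a class that contains ssADMM and DP-SGD. The main tool shows that a Rényi budget limits how well adaptive, subsampled Gaussian queries can detect the high moments of a count.
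- We give algorithms for all four entries. A debiased threshold matches the lower bound, including its logarithm.
- We show that one epoch of mpADMM, with budget only $O(\epsilon\log p/p)$, solves a selection problem that no algorithm in the class solves with budget $\epsilon$.

Section 2 reviews earlier work and Section 3 sets up the definitions. Section 4 presents the algorithms, Section 5 proves the lower bound, and Section 6 concludes. Four lemmas are proved in the appendix.

## 2 Related Work

Output and objective perturbation for ERM were developed in [5], and gradient perturbation was analyzed in [3, 4]. For linear models, isotropic noise has a dimension-free effect on the margins [6, 7], and our upper bounds use this observation. Perturbation mechanisms are compared in high-dimensional limits in [8, 9]. Those papers analyze specific estimators, whereas our lower bound covers a whole class.

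The closest result is due to Asi, Feldman, Nelson, Nguyen, Talwar and Zhou [2]. They define the Gaussian aggregation oracle, with full batches. They show that under $\rho$-zCDP it needs $\Omega(\sqrt{p/\rho})$ records to detect one biased coordinate of Boolean vectors. Their records have Euclidean norm up to $\sqrt p$. After rescaling to the unit ball, their bound gives coordinatewise error of order $\sigma$, with no factor of the dimension. We obtain an additional factor $\sqrt{p/\log p}$ for unit-norm records and a strongly convex objective. Our bound is tight and also covers subsampling.

Matching moments for the lower bound and approximating the kink for the upper bound is the method of Lepski, Nemirovski and Spokoiny [10] and of Cai and Low [11]. They estimate an $L_1$ norm in a fixed Gaussian experiment. Here the algorithm designs the experiment adaptively, and the $L_1$ norm must be encoded in one regression coefficient. Our discrete priors resemble the dual polynomials of approximate degree theory [12]. Reducing a subsampled Gaussian query to a scalar one is standard in privacy accounting [3, 16]. Inverting Gaussian smoothing is classical, and is used for private learning in [13]. Debiasing under Laplace noise is studied in [14].

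## 3 Preliminaries

Datasets are neighbors if they differ in one record. We assume $p\ge3$, index coordinates by $0,\dots,p-1$, and write $L=\log p$ and $R=\sqrt{\alpha/\epsilon}=n\sigma$. The letters $c,C$ denote positive absolute constants.

### 3.1 Rényi Differential Privacy

**Definition 1** [15]. A mechanism is $(\alpha,\epsilon)$-RDP, for $\alpha>1$, if its output laws on any two neighbors have Rényi divergence of order $\alpha$ at most $\epsilon$.

We use two facts from [15]. Adding $N(0,\tau^2I)$ to a statistic of $L_2$ sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2\tau^2))$-RDP. Under adaptive composition the parameters $\epsilon$ add.

### 3.2 Regularized Logistic Regression

Let $\mathcal S_\lambda(v)=\operatorname{sign}(v)(|v|-\lambda)_+$, applied coordinatewise. Put $g=-\nabla f$ and $\|v\|_D^2=\frac1n\sum_i\langle s_i,v\rangle^2\le\|v\|_2^2$. For fixed $x$, the vector $g(x)$ has sensitivity at most $2/n$. The optimality condition for (1) and the bound $0\le\ell''\le1/4$ give

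$$
x^*=\mathcal S_\lambda(g(x^*))/\gamma,\qquad \|g(x)-g(x')\|_2\le\tfrac14\|x-x'\|_D. \tag{2}
$$

### 3.3 Gaussian Aggregation

We extend the model of [2] to the mini-batches used in [1].

**Definition 2.** A *Gaussian aggregation algorithm* has a fixed finite schedule $(m_t,\mu_t)_{t\le T}$, with $1\le m_t\le n$ and $\mu_t>0$. In round $t$ it chooses a vector-valued function $\phi_t$ of one record, with $\|\phi_t(d)-\phi_t(d')\|_2\le\mu_t$ for all $d,d'$. The choice may depend on earlier answers and on internal randomness. The algorithm receives

$$
\sum_{i\in B_t}\phi_t(d_i)+N(0,I),
$$

where $B_t$ is a fresh, hidden, uniformly random set of $m_t$ indices. It has no other access to the data. It has *budget* $(\alpha,\epsilon)$ if

$$
\sum_t\log A_\alpha(m_t/n,\mu_t)\le(\alpha-1)\epsilon,\qquad A_\alpha(q,\mu)=\mathbb E_{Z\sim N(0,1)}\big(1-q+qe^{\mu Z-\mu^2/2}\big)^\alpha. \tag{3}
$$

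To interpret (3), take $\phi_t(d)=\mu_t\mathbf 1[d=d^\circ]$ and compare a dataset with one copy of $d^\circ$ to a neighbor with none. The left side of (3) is exactly $\alpha-1$ times the Rényi divergence between the answer sequences. So every valid accountant that certifies $(\alpha,\epsilon)$-RDP from the schedule alone implies (3). This includes the subsampling bound [17] used in [1]. For full batches, (3) reads $\alpha\sum_t\mu_t^2/2\le\epsilon$.

The class contains ssADMM, DP-SGD with any clipping, preconditioning or momentum, and Gaussian perturbation of sufficient statistics.

## 4 Algorithm

Both algorithms use the generalized conditional gradient update [18], with parameters

$$
\eta=\gamma/2,\qquad \tau^2=10\sigma^2/\gamma,\qquad \tau_t^2=\tau^2(1-\eta/2)^{t-T}.
$$

Here $T$ is the least positive integer with $(1-\eta)^T\le\tau^2$. One lemma covers both analyses.

**Lemma 1.** Let $x^0=0$ and

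$$
x^t=(1-\eta)x^{t-1}+\frac\eta\gamma\big(\mathcal S_\lambda(g(x^{t-1}))+e^t\big).
$$

Suppose that, given the past, the coordinates of $e^t$ are independent, with means at most $\beta\tau_t$ in absolute value and variances at most $V\tau_t^2$, where $V\ge1$. Put $\Gamma^2=p\beta^2+V$. Then $\mathbb E\|g(x^T)-g(x^*)\|_2\le\Gamma\tau/\gamma^2$.

The proof is in Appendix A. The dimension multiplies the squared bias but does not multiply the variance.

### 4.1 Noise After the Threshold

Algorithm 1 keeps the order of operations of mpADMM: gradient, threshold, noise. It drops the auxiliary variables, through which mpADMM feeds its noise directly into the next threshold.

> **Algorithm 1** (model perturbation)
> 1. Set $x^0=0$.
> 2. For $t=1,\dots,T$, draw $\xi^t\sim N(0,\tau_t^2I)$ and set $x^t=(1-\eta)x^{t-1}+\frac\eta\gamma\big(\mathcal S_\lambda(g(x^{t-1}))+\xi^t\big)$.
> 3. Draw $\xi\sim N(0,\tau^2I)$ and output $\hat x=\big(\mathcal S_\lambda(g(x^T))+\xi\big)/\gamma$.

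**Theorem 1.** Algorithm 1 is $(\alpha,\epsilon)$-RDP. For every dataset and every $\lambda\ge0$,

$$
\mathbb E\|\hat x-x^*\|_\infty\le C\gamma^{-7/2}\sigma\sqrt{\log p}.
$$

*Proof.* Since $\mathcal S_\lambda$ is 1-Lipschitz, each perturbed vector has sensitivity at most $2/n$. The total privacy loss is at most

$$
\frac{2\alpha}{n^2}\Big(\tau^{-2}+\sum_{t=1}^T\tau_t^{-2}\Big)\le\frac{2\alpha}{n^2}\cdot\frac5{\gamma\tau^2}=\epsilon.
$$

By (2), $\gamma\|\hat x-x^*\|_\infty\le\|g(x^T)-g(x^*)\|_2+\|\xi\|_\infty$. Apply Lemma 1 with $\beta=0$ and $V=1$, and use $\mathbb E\|\xi\|_\infty\le\tau\sqrt{2\log(2p)}$. ∎

We have not optimized the power of $\gamma$. Perturbing the exact minimizer once, as in [5], has error $O(\sigma\sqrt{\log p}/\gamma)$, because $x^*$ has sensitivity at most $2/(n\gamma)$. Theorem 1 shows that the dependence on $p$ survives perturbation in every epoch.

### 4.2 Noise Before the Threshold

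When the noise comes first, we replace the threshold by a function with less bias and more variance.

**Lemma 2.** For every $\lambda\ge0$ and $\tau>0$ there is a function $\widehat{\mathcal S}_{\lambda,\tau}:\mathbb R\to\mathbb R$ such that, for all $v\in\mathbb R$ and $Z\sim N(0,1)$,

$$
\big|\mathbb E\,\widehat{\mathcal S}_{\lambda,\tau}(v+\tau Z)-\mathcal S_\lambda(v)\big|\le\frac{C\tau}{\sqrt{\log p}},\qquad \operatorname{Var}\widehat{\mathcal S}_{\lambda,\tau}(v+\tau Z)\le\sqrt p\,\tau^2.
$$

For $\lambda=0$ it is the identity.

The construction is in Appendix B.

> **Algorithm 2** (debiased gradient perturbation)
> 1. Set $x^0=0$.
> 2. For $t=1,\dots,T$, draw $\xi^t\sim N(0,\tau_t^2I)$ and set $x^t=(1-\eta)x^{t-1}+\frac\eta\gamma\widehat{\mathcal S}_{\lambda,\tau_t}\big(g(x^{t-1})+\xi^t\big)$.
> 3. Draw $\xi\sim N(0,\tau^2I)$ and output $\hat x=\mathcal S_\lambda\big(g(x^T)+\xi\big)/\gamma$.

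**Theorem 2.** Algorithm 2 is an $(\alpha,\epsilon)$-RDP Gaussian aggregation algorithm with budget $(\alpha,\epsilon)$. For every dataset and every $\lambda\ge0$,

$$
\mathbb E\|\hat x-x^*\|_\infty\le C\gamma^{-7/2}\sigma\sqrt{p/\log p}.
$$

For $\lambda=0$ the bound improves to $C\gamma^{-7/2}\sigma\sqrt{\log p}$.

*Proof.* The algorithm makes full-batch queries with $\mu_t=2/(n\tau_t)$, followed by one with $\mu=2/(n\tau)$. The privacy calculation and the bound on $\gamma\|\hat x-x^*\|_\infty$ are those of Theorem 1. By Lemma 2, Lemma 1 applies with $\Gamma^2\le Cp/L+\sqrt p=O(p/L)$. For $\lambda=0$ it applies with $\Gamma=1$. ∎

## 5 Lower Bound for Feature Selection

We assume

$$
\alpha\epsilon\ge L,\qquad \alpha/\epsilon\ge192^2L,\qquad n\ge pR\sqrt L/\gamma. \tag{4}
$$

The first two conditions describe a high privacy regime. The usual conversion from RDP to approximate privacy is balanced when $\alpha\epsilon\approx\log(1/\delta)$, so the first corresponds to $\delta\le1/p$. Given the first, the second holds whenever $\epsilon\le1/192$.

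**Theorem 3.** There are absolute constants $c,p_0$ with the following property. Let $p\ge p_0$ and $\gamma\in(0,1]$, and assume (4). Then there are $\lambda>0$ and distributions $\mathcal P_0,\mathcal P_1$ on datasets such that:

(a) Under $\mathcal P_0$, with probability at least $0.99$, $x_0^*=0$.

(b) Under $\mathcal P_1$, with probability at least $0.99$,

$$
|x_0^*|\ge\frac{c\,\sigma}\gamma\sqrt{\frac p{\log p}}\qquad\text{and}\qquad\max_{j\ne0}|x_j^*|\le\frac\sigma\gamma\sqrt{\log p}.
$$

(c) For every Gaussian aggregation algorithm with budget $(\alpha,\epsilon)$, the output laws under $\mathcal P_0$ and $\mathcal P_1$ are within $p^{-1/2}$ in total variation.

The construction places many weak features near the threshold and correlates feature $0$ with their sum. Its coefficient then depends on how far they exceed the threshold in total. Gaussian noise on sums hides this quantity.

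### 5.1 What Gaussian Queries Reveal About a Count

**Lemma 3.** Suppose a dataset holds the same record $d$ at every position of an ordered set $P$, with $|P|\ge n/2$. Let $D_k$ be obtained by writing another record $d'$ in the first $k$ positions of $P$. Let $1\le w\le W\le\min(\alpha/4,n/2)$ be integers. Let $\pi_0,\pi_1$ be distributions on $\{0,\dots,w\}$ whose moments of order less than $r_0$ agree.

Run a Gaussian aggregation algorithm with budget $(\alpha,\epsilon)$ on $D_k$. Its output laws for $k\sim\pi_0$ and $k\sim\pi_1$ have total variation distance at most

$$
\tfrac12\,(w/W)^{r_0}\exp(32W^2\epsilon/\alpha).
$$

The bound decays geometrically in the number of matched moments, whatever the number of rounds or the dimension of the queries. The next lemma shows that matched moments do not hide a kink.

**Lemma 4.** Let $K\ge3$ and $\kappa\ge1$ be integers, and let $w=4K\kappa$. There are distributions $\pi_0,\pi_1$ on $\{0,\dots,w\}$ whose moments of order less than $2K+2$ agree, and for which

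$$
\mathbb E_{\pi_1}(k-w/2)_+-\mathbb E_{\pi_0}(k-w/2)_+\ge\kappa/32.
$$

These lemmas are proved in Appendices C and D.

### 5.2 Datasets and Parameter Setting

Set

$$
K=\lceil L\rceil,\quad \kappa=\Big\lfloor\frac R{192\sqrt L}\Big\rfloor,\quad w=4K\kappa,\quad \lambda=\frac w{4n},\quad \Lambda=\frac\lambda\gamma=\frac{K\kappa}{n\gamma}.
$$

By (4) and $K\le2L$,

$$
\kappa\ge\max\Big(1,\frac R{384\sqrt L}\Big),\qquad w\le\frac{R\sqrt L}{24},\qquad \Lambda\le\frac{\sigma\sqrt L}{96\gamma}\le\frac1{96p}. \tag{5}
$$

Let $N=\lfloor(p-1)/2\rfloor$, $I_1=\{1,\dots,N\}$ and $I_2=\{N+1,\dots,2N\}$. With $e_j$ the standard basis, define the unit vector

$$
u=\frac{e_0}{\sqrt2}+\frac1{2\sqrt N}\Big(\sum_{j\in I_1}e_j-\sum_{j\in I_2}e_j\Big).
$$

Given counts $k_1,\dots,k_{2N}\in\{0,\dots,w\}$, the dataset consists of:

- $M=\lfloor\gamma n/8\rfloor$ copies each of $(u,+1)$ and $(u,-1)$;
- for each $j$, a reserved block of $w$ positions, of which the first $k_j$ hold $(e_j,+1)$;
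- the blank record $(0,+1)$ in every other position.

We have $2M+2Nw\le n/2$ and $\gamma/10\le M/n\le\gamma/8$.

The counts are independent, with laws from Lemma 4. Under $\mathcal P_0$ they all have law $\pi_0$. Under $\mathcal P_1$, those in $I_1$ have law $\pi_1$ and those in $I_2$ have law $\pi_0$.

### 5.3 Proof of Theorem 3

**Indistinguishability.** Change the laws of the counts in $I_1$ from $\pi_0$ to $\pi_1$ one at a time. At the step for $k_j$, condition on all other counts. Let $P$ be the positions that are blank when $k_j=0$, with block $j$ listed first.

Take $W=3w$. By (4) and (5), $W\le R\sqrt L/8\le\min(\alpha/4,n/2)$ and $32W^2\epsilon/\alpha\le L/2$. Lemma 3 bounds the distance at this step by

$$
\tfrac12\,3^{-2K-2}e^{L/2}\le p^{-3/2}.
$$

Summing over the $N\le p$ steps proves (c).

**The problem without the records $(u,\pm1)$.** Up to an additive constant,

$$
F(x)=F_0(x)+\frac Mn\big(\ell(\langle u,x\rangle)+\ell(-\langle u,x\rangle)\big),\qquad F_0(x)=\sum_{j=1}^{2N}\frac{k_j}n\ell(x_j)+h(x).
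$$

The function $F_0$ is separable. Its minimizer $\bar x$ has the form $\bar x_j=\chi(k_j)$ for $1\le j\le2N$, and is zero elsewhere. Since $\ell'(v)=-\frac12+\frac12\tanh(v/2)$, we have $\chi(k)=0$ for $k\le w/2$. For $k>w/2$, $\chi(k)$ is positive and

$$
\gamma\chi(k)=\frac{k-w/2}{2n}-\frac k{2n}\tanh\frac{\chi(k)}2.
$$

Put $\chi^\circ(k)=(k-w/2)_+/(2n\gamma)$. Then $0\le\chi\le\chi^\circ\le\Lambda$ and $\chi^\circ-\chi\le\Lambda^2$. Lemma 4 and (5) give, for large $p$,

$$
\mathbb E_{\pi_1}\chi-\mathbb E_{\pi_0}\chi\ge\frac\Lambda{64K}-\Lambda^2\ge\frac\Lambda{128K}.
$$

Now let

$$
a=\langle u,\bar x\rangle=\frac1{2\sqrt N}\Big(\sum_{j\in I_1}\chi(k_j)-\sum_{j\in I_2}\chi(k_j)\Big).
$$

Always $|a|\le\sqrt N\Lambda/2\le1$. Under either distribution, $\operatorname{Var}a\le\Lambda^2/8$. By Chebyshev's inequality, each of the following holds with probability at least $127/128$:

$$
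|a|\le4\Lambda\ \text{ under }\mathcal P_0,\qquad\quad a\ge\Big(\frac{\sqrt N}{256K}-4\Big)\Lambda\ \text{ under }\mathcal P_1. \tag{6}
$$

**The full problem.** Let $a^*=\langle u,x^*\rangle$ and $\theta=\frac Mn\tanh(a^*/2)$, so that $|\theta|\le\gamma|a^*|/16$. Optimality gives $-\theta u\in\partial F_0(x^*)$ and $0\in\partial F_0(\bar x)$. Since $F_0$ is $\gamma$-strongly convex,

$$
\gamma\|x^*-\bar x\|_2^2\le-\theta(a^*-a).
$$

As $\theta$ has the sign of $a^*$, this implies $|a^*|\le|a|$. By Cauchy–Schwarz it also implies $|a-a^*|\le|\theta|/\gamma\le|a^*|/16$. Hence $0.8|a|\le|a^*|\le|a|$. Using $\tanh(0.4v)\ge v/3$ on $[0,1]$, we obtain

$$
|a|/30\le|\theta|/\gamma\le|a|/16. \tag{7}
$$

The point $x^*$ minimizes the separable function $F_0(x)+\theta\langle u,x\rangle$. Therefore

$$
|x_0^*|=\Big(\frac{|\theta|}{\sqrt2\,\gamma}-\Lambda\Big)_+,\qquad |x_j^*-\bar x_j|\le\frac{|\theta|}{2\sqrt N\gamma}\le\frac\Lambda{64}\quad(j\ne0).
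$$

On the first event in (6), the bound (7) gives $x_0^*=0$, which proves (a). On the second, for large $p$,

$$
|x_0^*|\ge\frac a{43}-\Lambda\ge c\sqrt p\,\frac\Lambda K=c\sqrt p\,\frac\kappa{n\gamma}.
$$

The lower bound on $\kappa$ in (5) gives the first part of (b). The second follows from $|x_j^*|\le2\Lambda$ and (5). ∎

### 5.4 Consequences

**Corollary 1.** Fix $\gamma\in(0,1]$, let $p\ge p_0$, and assume (4). Over Gaussian aggregation algorithms with budget $(\alpha,\epsilon)$,

$$
\sup_{\lambda\ge0}\ \inf_{\hat x}\ \sup_D\ \mathbb E\|\hat x-x^*\|_\infty=\Theta\big(\sigma\sqrt{p/\log p}\big),
$$

with constants depending only on $\gamma$.

*Proof.* Theorem 2 is the upper bound. Let $b$ be the lower bound on $|x_0^*|$ in Theorem 3(b). By (c), the two error probabilities of the test $|\hat x_0|\ge b/2$ sum to at least $1-p^{-1/2}$. By (a) and (b), on some dataset $|\hat x_0-x_0^*|\ge b/2$ with probability at least $(0.98-p^{-1/2})/2$. ∎

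A gap remains when $p$ is too large for the last condition in (4). Suppose that the first two conditions hold, that $p\ge1/\sigma$, and that $\sigma$ is small in terms of $\gamma$. Apply Theorem 3 to the first $\lfloor\gamma/(\sigma\sqrt{\log(1/\sigma)})\rfloor$ coordinates. The error is then at least

$$
c\sqrt{\sigma/\gamma}\,\big/\log^{3/4}(1/\sigma).
$$

Up to logarithms, this decays as $n^{-1/2}$, while the error of Algorithm 1 decays as $n^{-1}$.

Finally we return to mpADMM itself, whose privacy analysis in [1] covers the noisy triple $(x,z,y)$ of each epoch.

**Corollary 2.** Under the hypotheses of Theorem 3, one epoch of mpADMM can release a triple that is $(\alpha,C\epsilon\log p/p)$-RDP and distinguishes $\mathcal P_0$ from $\mathcal P_1$ with probability at least $0.98$.

*Proof.* Put the ridge term in the smooth loss. Start from zero, with penalty parameter $1$, step size $1$ and $L_1$ weight $\lambda/2$. Before the noise, the updates of [1] give

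$$
x^1=g(0)/2,\qquad z^1=\mathcal S_\lambda(g(0))/2,\qquad y^1=x^1-z^1.
$$

Each has sensitivity at most $1/n$. Noise of scale $\sigma'=c'\sigma\sqrt{p/L}$ therefore costs at most $3\epsilon L/(2c'^2p)$.

The records $(u,\pm1)$ cancel in $g(0)$. Hence $\langle u,z^1\rangle=\gamma a^\circ/2$, where $a^\circ$ is $a$ with $\chi^\circ$ in place of $\chi$. The bounds (6) hold for $a^\circ$ by the same argument. So, with probability at least $0.99$, $|\langle u,z^1\rangle|\le\sigma\sqrt L$ under $\mathcal P_0$ and $\langle u,z^1\rangle\ge c\sigma\sqrt{p/L}$ under $\mathcal P_1$. The noise adds one $N(0,\sigma'^2)$ variable to this inner product. For small enough $c'$, a threshold test succeeds. ∎

## 6 Conclusions

For the coefficients of an $L_1$ regularized model, placing Gaussian noise before the threshold costs a factor of order at least $\sqrt p/\log p$ over placing it afterwards. We determined the best error achievable with the noise first. The gap occurs even at $\gamma=1$, where the smooth part of the objective has condition number at most $5/4$.

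The lower bound concerns Gaussian noise, a schedule fixed in advance, and Rényi accounting for all answers. It does not cover objective perturbation or analyses that gain privacy by hiding iterates. It is a worst-case result with large constants, so it does not by itself explain the experiments in [1]. Theorem 1 is proved for Algorithm 1, and we do not claim it for the final iterate of mpADMM.

## Appendix A: Proof of Lemma 1

Since $1-\eta\le(1-\eta/2)^2$, induction shows that for $B\ge0$,

$$
a_t\le(1-\eta)a_{t-1}+\eta B\tau_t^2\ \text{ for all }t\quad\Longrightarrow\quad a_t\le(1-\eta)^ta_0+2B\tau_t^2. \tag{8}
$$

Let $v^t=\mathcal S_\lambda(g(x^{t-1}))/\gamma$, $y^0=0$ and $y^t=(1-\eta)y^{t-1}+\eta v^t$. The difference $\zeta^t=x^t-y^t$ satisfies $\zeta^t=(1-\eta)\zeta^{t-1}+\eta e^t/\gamma$.

For $\|s\|_2\le1$, conditional independence of the coordinates gives $\mathbb E\langle s,e^t\rangle^2\le\Gamma^2\tau_t^2$. Convexity of $\|\cdot\|_D^2$ and (8) then give $\mathbb E\|\zeta^t\|_D^2\le2\Gamma^2\tau_t^2/\gamma^2$. By (2), the gradient error $\delta^t=g(x^t)-g(y^t)$ satisfies

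$$
\mathbb E\|\delta^t\|_2^2\le\Gamma^2\tau_t^2/(8\gamma^2). \tag{9}
$$

Fix $t$, write $y=y^{t-1}$, and let $Q(v)=f(y)-\langle g(y),v-y\rangle+h(v)$. Then $Q\le F$ by convexity of $f$. The point $v^t$ minimizes the $\gamma$-strongly convex function $Q-\langle\delta^{t-1},\cdot\rangle$, so

$$
Q(v^t)\le Q(x^*)+\langle\delta^{t-1},v^t-x^*\rangle-\frac\gamma2\|v^t-x^*\|_2^2\le F(x^*)+\frac{\|\delta^{t-1}\|_2^2}{2\gamma}.
$$

Smoothness of $f$ and strong convexity of $h$ give

$$
F(y^t)\le(1-\eta)F(y)+\eta Q(v^t)+\Big(\frac{\eta^2}8-\frac{\gamma\eta(1-\eta)}2\Big)\|v^t-y\|_2^2.
$$

The last coefficient is negative. Combine the last two displays with (9) and $\tau_{t-1}^2\le2\tau_t^2$. Since $F(0)-F(x^*)\le1$, (8) yields

$$
\mathbb EF(y^T)-F(x^*)\le\tau^2+\frac{\Gamma^2\tau^2}{4\gamma^3}\le\frac{5\Gamma^2\tau^2}{4\gamma^3}.
$$

By strong convexity, $\mathbb E\|y^T-x^*\|_2\le\sqrt{5/2}\,\Gamma\tau/\gamma^2$. Finally, by (2) and (9),

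$$
\mathbb E\|g(x^T)-g(x^*)\|_2\le\mathbb E\|\delta^T\|_2+\tfrac14\mathbb E\|y^T-x^*\|_2\le\Gamma\tau/\gamma^2.\qquad∎
$$

## Appendix B: Proof of Lemma 2

The Jackson kernel $\psi(v)=\frac3{8\pi}\big(\frac{\sin(v/4)}{v/4}\big)^4$ is an even probability density. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$.

Let $\Omega=\sqrt{L/2}/\tau$, and let $H$ be the convolution of $\mathcal S_\lambda$ with $\Omega\psi(\Omega\,\cdot)$. Since $\mathcal S_\lambda$ is 1-Lipschitz, $|H-\mathcal S_\lambda|\le C/\Omega$ and $|H'|\le1$. Bernstein's inequality states that a bounded function $\varphi$ with spectrum in $[-\Omega,\Omega]$ satisfies $\|\varphi'\|_\infty\le\Omega\|\varphi\|_\infty$. Applied repeatedly to $H'$, it gives $\|H^{(r)}\|_\infty\le\Omega^{r-1}$ for $r\ge1$. Define

$$
\widehat{\mathcal S}_{\lambda,\tau}=\sum_{r\ge0}\frac{(-\tau^2/2)^r}{r!}H^{(2r)}.
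$$

The derivative bounds justify termwise Taylor expansion and expectation, with absolute convergence. Thus

$$
\mathbb E\,\widehat{\mathcal S}_{\lambda,\tau}(v+\tau Z)=\sum_{r,j\ge0}\frac{(-\tau^2/2)^r(\tau^2/2)^j}{r!\,j!}H^{(2r+2j)}(v)=H(v),
$$

which gives the bias bound. The same bounds show that $\widehat{\mathcal S}_{\lambda,\tau}$ is Lipschitz with constant $e^{\tau^2\Omega^2/2}=p^{1/4}$, which gives the variance bound. If $\lambda=0$, then $H(v)=v$ and the series reduces to its first term. ∎

## Appendix C: Proof of Lemma 3

**Step 1: removing adaptivity.** Condition on all the sets $B_t\setminus P$, whose law does not depend on $k$. It suffices to prove the bound conditionally. The sets $B_t\cap P$ are now independent uniform subsets of $P$, of known sizes $b_t\le m_t$.

Let $X_t$ count the elements of $B_t$ among the first $k$ positions of $P$. The answer in round $t$ equals

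$$
\sum_{i\in B_t\setminus P}\phi_t(d_i)+b_t\phi_t(d)+X_tv_t+N(0,I),\qquad v_t=\phi_t(d')-\phi_t(d).
$$

Consider the scalar observations $Y_t=\mu_tX_t+Z_t$, with independent standard normal $Z_t$. Since $\|v_t\|_2\le\mu_t$, we can form

$$
\frac{v_t}{\mu_t}Y_t+N\Big(0,\ I-\frac{v_tv_t^{\mathsf T}}{\mu_t^2}\Big).
$$

Given $X_t$ and the past, this has the law of $X_tv_t+N(0,I)$. The whole interaction can therefore be simulated from $Y=(Y_t)$ without knowing $k$. It remains to compare the two laws of $Y$.

**Step 2: an expansion with nonnegative coefficients.** Let $\mathcal L_k$ be the likelihood ratio of $Y$ under count $k$ against count $0$. A Gaussian integral gives

$$
G(k,k'):=\mathbb E_0[\mathcal L_k\mathcal L_{k'}]=\mathbb E\exp\Big(\sum_t\mu_t^2X_tX_t'\Big).
$$

Here $X_t'$ is defined from $k'$ and a conditionally independent copy $(B_t')$ of the batches. Label the positions of $P$ by $1,2,\dots$, and put

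$$
\omega_{ii'}=\exp\Big(\sum_t\mu_t^2\,\mathbf 1[i\in B_t]\,\mathbf 1[i'\in B_t']\Big)-1\ge0.
$$

Then $G(k,k')=\mathbb E\prod_{i\le k,\,i'\le k'}(1+\omega_{ii'})$.

Expand this product, and group its terms by the set of row indices and the set of column indices that occur. The law of $(\omega_{ii'})$ is invariant under separate permutations of rows and columns. So the expectation of each group depends only on the sizes of those two sets. Hence, for $0\le k,k'\le|P|$,

$$
G(k,k')=\sum_{r,r'\ge0}c_{rr'}\binom kr\binom{k'}{r'},\qquad c_{rr'}\ge0. \tag{10}
$$

**Step 3: using the matched moments.** Let $\nu=\pi_1-\pi_0$ and $\nu_r=\sum_k\nu(k)\binom kr$. Then $\nu_r=0$ for $r<r_0$. For $r\ge r_0$,

$$
|\nu_r|\le\binom wr\le(w/W)^{r_0}\binom Wr.
$$

By (10),

$$
\mathbb E_0\Big(\sum_k\nu(k)\mathcal L_k\Big)^2=\sum_{r,r'}c_{rr'}\nu_r\nu_{r'}\le(w/W)^{2r_0}G(W,W).
$$

By Cauchy–Schwarz, the total variation distance is at most $\frac12(w/W)^{r_0}G(W,W)^{1/2}$.

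**Step 4: bounding $G(W,W)$ by the budget.** The expectation defining $G(W,W)$ factors over rounds. Fix a round, drop its index, and let $q=m/n$. With $k=W$, the count $X$ is hypergeometric, and

$$
\mathbb E\binom Xr\le\binom Wr\Big(\frac b{|P|}\Big)^r\le\binom Wr(2q)^r.
$$

For $z\ge1$ it follows that

$$
\mathbb Ez^X\le(1+2q(z-1))^W\le(1+q(z-1))^{2W}.
$$

The right side is the generating function of $\operatorname{Bin}(2W,q)$. Applying this bound to $X$ and then to $X'$ gives

$$
\mathbb Ee^{\mu^2XX'}\le\mathbb Ee^{\mu^2U_1U_2},
$$

where $U_1,U_2,\dots$ are independent $\operatorname{Bin}(2W,q)$ variables.

Let $J=\lfloor\alpha/(2W)\rfloor\ge2$ and $U=U_1+\dots+U_J$. The function $A_a(q,\mu)$ is nondecreasing in $a\ge1$ by Jensen's inequality. Expanding the integer power in (3) gives

$$
A_\alpha(q,\mu)\ge A_{2WJ}(q,\mu)=\mathbb Ee^{\mu^2\binom U2}\ge\mathbb E\prod_{i<j\le J}e^{\mu^2U_iU_j}\ge\big(\mathbb Ee^{\mu^2U_1U_2}\big)^{\binom J2}.
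$$

The last step is Harris's inequality: for nonnegative increasing functions of independent variables, the expectation of the product is at least the product of the expectations.

We have $\binom J2\ge J^2/4\ge\alpha^2/(64W^2)$. Taking logarithms, summing over rounds and using (3),

$$
\log G(W,W)\le\frac{64W^2}{\alpha^2}(\alpha-1)\epsilon\le\frac{64W^2\epsilon}\alpha.
$$

Together with Step 3, this proves the lemma. ∎

## Appendix D: Proof of Lemma 4

For a polynomial $Q$ of degree at most $K$, Lagrange interpolation at the $K+1$ nodes $1$ and $4i^2$, $1\le i\le K$, gives

$$
Q(0)=a_0Q(1)+\sum_{i=1}^Ka_iQ(4i^2),
$$

where

$$
a_0=\prod_{i=1}^K\frac{4i^2}{4i^2-1},\qquad a_i=\frac{2(-1)^ir_i}{4i^2-1},\qquad r_i=\frac{(K!)^2}{(K-i)!\,(K+i)!}.
$$

The numbers $r_i$ lie in $(0,1]$ and decrease. By Wallis's product and $K\ge3$, we have $256/175\le a_0\le\pi/2$. Define the signed measure

$$
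\nu=-\delta_0+\frac{a_0}2(\delta_1+\delta_{-1})+\sum_{i=1}^K\frac{a_i}2(\delta_{2i}+\delta_{-2i}).
$$

It annihilates odd polynomials by symmetry, and even polynomials of degree at most $2K$ by the interpolation identity. Its total absolute mass is at most

$$
1+\frac\pi2+\sum_{i\ge1}\frac2{4i^2-1}=2+\frac\pi2<4.
$$

So its positive and negative parts have a common mass less than $2$. Moreover,

$$
\int|v|\,d\nu=a_0+\sum_{i=1}^K(-1)^i\frac{4i\,r_i}{4i^2-1}\ge\frac{256}{175}-\frac43\ge\frac18,
$$

because the sum alternates and its terms decrease in magnitude. By symmetry, $\int v_+\,d\nu\ge1/16$.

Normalize the positive and negative parts of $\nu$, and map them by $v\mapsto w/2+\kappa v$. The resulting distributions $\pi_1$ and $\pi_0$ are supported on $\{0,\dots,w\}$. They share all moments of order at most $2K+1$, and $\mathbb E_{\pi_1}(k-w/2)_+-\mathbb E_{\pi_0}(k-w/2)_+\ge\kappa/32$. ∎
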